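# Distributed Feedback Optimisation with Non-Convex Constraints: A Sharp Connectivity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimisation is distributed when its cost is a sum of terms attached to the edges of a sensing graph. Obstacles, collisions and visibility constraints tend to give such costs spurious minima. We determine on which graphs a better cost always avoids them. Consider $N\ge3$ agents in $\mathbb R^d$, $d\ge2$, each measuring its own position and those of its neighbours in a fixed graph. A task consists of an open connected set of admissible configurations, a compact set of initial configurations in it, and an admissible target. We seek a smooth edge-wise cost with nondegenerate critical points whose gradient flow stays admissible under small perturbations and converges to the target from almost every initial configuration. Such a cost exists for every task if and only if the graph is 2-connected ($d=2$) or connected ($d\ge3$). The guarantee extends to agents with first-order tracking dynamics, for small gain and small initial tracking error. This is an existence result: the cost is designed offline and may be very complex.

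## I. Introduction

*Feedback optimisation* connects an optimisation algorithm to a plant, so that the closed loop settles at a minimiser of a cost [1]. Terpin, Fricker, Perez, Hudoba de Badyn and Dörfler [2] showed that the controller is distributed for a quadratic formation cost, and used it to steer a swarm of unicycles. The first problem they leave open is whether the final configuration can still be proved optimal when obstacles or visibility constraints destroy convexity.

We treat this as a design problem. Distributed implementation restricts the form of the cost, and we ask whether the restriction forces spurious minima on some tasks.

Without the restriction, Koditschek and Rimon [3] proved that every smooth compact connected manifold with boundary carries a navigation function. Its gradient generally depends on the whole configuration. Multi-robot constructions address particular geometries. Examples are decentralised navigation functions for discs [4], and a centralised hybrid controller for balls in free space [5]. Distributed leader-following that maintains a given graph is possible in general workspaces, under conditions on a single-agent navigation field [6]. Decentralised potential fields can still deadlock in tight passages [7], and decentralisation itself can obstruct global stabilisation of formations [8]. Within feedback optimisation, state constraints are enforced in [9], with global guarantees in certain cases with convex objectives. We know of no distributed counterpart to the existence theorem of [3].

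This paper makes three contributions, for $N\ge3$ agents in dimension $d\ge2$. First, we prove such a counterpart, for any prescribed compact set of initial configurations. It requires a 2-connected graph in the plane and a connected graph in higher dimension. The admissible set need only be open and connected, so its constraints may couple agents that never sense each other. Second, we show that the graph condition is necessary for distributed costs with nondegenerate critical points. Third, under the same graph condition, we shape the transient: any continuous objective with compact connected sublevel sets can be made non-increasing up to a prescribed tolerance.

In the construction, agents store and relay information through small displacements. This idea comes from the theory of oblivious robots [10], [11], whose algorithms are discontinuous. We also borrow self-stabilisation by local checking [12], pointers directed towards a token [13], the use of $st$-numberings to bypass a vertex [14], and the encoding of computations in weighted local potentials [15]. Our task is to make one smooth pairwise function carry out the whole process safely, including recovery from initial displacements that encode false information.

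Section II states the problem, Section III proves the results, and Section IV applies them to formations. Three technical proofs are in the Appendix.

### A. Notation

A configuration is $r=(r_1,\dots,r_N)\in\mathbb R^{dN}$, and $\nabla_i$ is the gradient with respect to $r_i$. Smooth means $C^\infty$. A *second-order point* of a function is a critical point with positive semidefinite Hessian. The derivative of $f$ along a vector field $X$ is written $Xf$.

### B. Graph Theory preliminaries

Let $G=(\mathcal V,\mathcal E)$ be an undirected graph on $\mathcal V=\{1,\dots,N\}$, and write $k\sim i$ for neighbours. The vertex connectivity $\kappa(G)$ is at least 1 exactly when $G$ is connected. It is at least 2 exactly when $G$ is moreover free of cut vertices.

If $\kappa(G)\ge2$, the vertices have an *$st$-numbering* [16]: $\{1,N\}$ is an edge, and every other vertex $j$ has neighbours $j^-<j<j^+$. For $1\le m<N$, let $T_m$ be the spanning tree with edges
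$$\{1,N\},\qquad \{j,j^-\}\quad(1<j\le m),\qquad \{j,j^+\}\quad(m<j<N).$$
For $1<m<N$, the vertex $m$ is a leaf of both $T_{m-1}$ and $T_m$, and these trees differ only in its edge. Moreover, $1$ is a leaf of $T_1$ and $N$ is a leaf of $T_{N-1}$.

## II. Problem Statement

Throughout, $N\ge3$ and $d\ge2$. As in [2], every agent knows its own position and the positions of its neighbours in $G$, at any distance. The closed loop is
$$\dot r=\Lambda(u-r),\qquad \dot u=-\epsilon\nabla\Phi(r),\tag{1}$$
where $\Lambda$ is a positive diagonal matrix. A unicycle realises the first equation exactly when $r_i$ is a point ahead of its wheel axle [17]. Its heading then does not enter the cost.

A smooth cost $\Phi:\mathbb R^{dN}\to\mathbb R$ is *distributed* if each $\nabla_i\Phi$ depends only on $r_i$ and on the $r_k$ with $k\sim i$. This holds for every *pairwise* cost
$$\Phi(r)=\sum_{\{i,k\}\in\mathcal E}\phi_{ik}(r_i,r_k).$$

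A *task* is a triple $(\Omega,C,r^*)$ with $\Omega\subset\mathbb R^{dN}$ open and connected, $C\subset\Omega$ compact, and $r^*\in\Omega$. A *$\delta$-trajectory* of $\Phi$ is a $C^1$ curve with $\|\dot r+\nabla\Phi(r)\|\le\delta$.

**Definition II.1.** The cost $\Phi$ *solves* the task if there are $\delta>0$ and a compact set $K\subset\Omega$ such that:

1. every $\delta$-trajectory starting in $C$ stays in $K$;
2. the critical points of $\Phi$ in $K$ are nondegenerate, and $r^*$ is the only local minimum among them.

The stable manifolds of the saddles have measure zero. Hence the gradient flow then converges to $r^*$ from almost every point of $C$. The closed loop inherits this behaviour.

**Lemma II.1.** *Suppose that $\Phi$ solves the task. There are $\epsilon_1,\delta_1>0$ such that, for $0<\epsilon<\epsilon_1$, every solution of (1) with $u(0)\in C$ and $\|u(0)-r(0)\|\le\delta_1$ keeps $r(t)$ in $\Omega$. For almost every such initial condition, $r(t)$ and $u(t)$ converge to $r^*$.*

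*Proof.* See Appendix A. ∎

## III. Closed Loop Analysis

**Theorem III.1 (Sharp connectivity condition).** *For $N\ge3$ and $d\ge2$, the following are equivalent:*

- *(a) every task is solved by a pairwise cost;*
- *(b) every task is solved by a distributed cost;*
- *(c) $d\,\kappa(G)\ge3$.*

Clearly (a) implies (b). Assuming (c), we build a finite protocol in Section III-A, turn it into a smooth cost in Section III-B, and deduce (a) in Section III-C. Section III-D shows that (b) implies (c).

### A. A discrete protocol

Translate the coordinates of each agent so that $r^*=0$. Divide $\mathbb R^d$ into closed cubic *cells* of side $h$, centred on $h\mathbb Z^d$. A *placement* $c\in\mathbb Z^{dN}$ assigns a cell to each agent. Fix a finite set $S\ni0$ of placements that is connected under unit steps. For each $c\in S$, fix a *route* of unit steps from $c$ to $0$ within $S$.

The *state* of an agent is a cell together with either a *label* or a *blank*. A *profile* $w=(w_1,\dots,w_N)$ lists all the states. Labels will become small displacements within a cell. In the plane, an agent will be blank whenever it changes cell, so that its possible transitions can be drawn without crossings.

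**Steps.** Every label has a *pointer* to a neighbour. One edge of $G$ is the *token edge*, and only an endpoint $i$ of that edge may act. There are four kinds of step.

- *Write:* a blank $i$ takes a label pointing along the token edge.
- *Pass:* a labelled $i$ takes a new label pointing to a neighbour $k$ that is blank or points to $i$. The token edge becomes $\{i,k\}$, which may be the same edge.
- *Erase:* a labelled $i$ without children becomes blank.
- *Shift:* $i$ moves to an adjacent cell. If $d=2$, it is blank before and after. If $d\ge3$, it is labelled and takes a new label with the same pointer.

Here the *children* of a labelled agent are the neighbours that point to it, excluding the one to which it points. All steps preserve the following invariant.

> (I) The labelled endpoints of the token edge point along it. From any other labelled agent, the pointers lead through labelled agents to such an endpoint.

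When all agents are labelled, the pointers therefore form a spanning tree. Passes can move the token anywhere in this tree without changing it. A *sweep* is a sequence of such passes in which every agent acts.

**Runs.** If $d=2$, use the trees $T_m$ of Section I-B. If $d\ge3$, let $T_1$ be any spanning tree, numbered so that it contains $\{1,N\}$. The *run* of $c\in S$ starts with all agents blank, placement $c$, and token edge $\{1,N\}$. It has three parts.

1. *Survey.* Agent 1 writes, agent $N$ writes, and agent 1 passes. Then the token is passed along $T_1$ to an edge with one blank endpoint, that endpoint writes, and the other passes. This is repeated until all agents are labelled. The sequence of steps is the same for every $c$.
2. *Journey.* A sweep is followed by a sequence of *operations*, each followed by another sweep. The shifts in these operations execute the route of $c$. The journey ends with tree $T_1$ and token edge $\{1,N\}$.
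3. *Closing sweep.* This is the same for every $c$.

If $d\ge3$, an operation is a single shift. If $d=2$, there are two operations, both starting with the token on the edge joining a leaf $j$ to an agent $l$.

- *Turn:* $j$ erases, possibly shifts, and writes. Then $l$ passes.
- *Re-attachment to a neighbour $l'\ne l$:* $j$ erases. The token is passed from $l$ through the remaining tree and then onto $\{l',j\}$. Then $j$ writes and $l'$ passes.

The planar journey consists of one or more rounds. In each round, re-attachments take the tree from $T_1$ to $T_{N-1}$ and back, and every agent has a turn while it is a leaf. Each round executes the next step of the route, if there is one.

It remains to name the labels. Let $\mathcal V_t$ be the set of agents that have written by step $t$ of the run of $c$. The label taken at step $t$ is $(t,c|_{\mathcal V_t})$, and it is *complete* if $\mathcal V_t=\mathcal V$. As an exception, the last label of each agent is called $*$ in every run. All runs thus end in the same *terminal* profile, to which we assign a time $t^*$ larger than all others.

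A profile is *legal* if it occurs in a run. A pair of states on an edge is *legal* if it occurs in a legal profile. The *token pair* of a legal profile is its token edge together with the states of the two endpoints.

**Lemma III.1.**

1. *A label of an agent determines its cell, its pointer, its children and their labels.*
2. *In a legal profile, suppose that an edge has a labelled endpoint and that all its labelled endpoints point along it. Then it is the token edge.*
3. *A token pair determines the time and the next step, if any.*
4. *A label held at the start of an operation, or during it, determines the run and that operation.*

*Proof.* Claim 2 follows from (I). By (I), a child is never an endpoint of the token edge. Also, a neighbour can start pointing to a labelled agent only if that agent points back. So the children and their labels stay fixed while a label is held.

The states of the agents in $\mathcal V_t$ at time $t$ depend only on $(t,c|_{\mathcal V_t})$. This proves claim 1 for labels other than $*$. For $*$, the cell is $0$, the closing sweep is common to all runs, and the children never act again and so also hold $*$.

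For claim 3, two blanks occur as a token pair only at time 0, and $(*,*)$ only at the end. A complete label identifies the run, and within a run no token pair recurs. Indeed, labels are never reused, and a blank endpoint at most shifts and writes before the labelled endpoint acts. Every remaining token pair belongs to the survey. There its newer label reveals $t$ and $c|_{\mathcal V_t}$, and the next label needs at most the cell of a blank endpoint in addition.

For claim 4, the label was taken during or after the preceding sweep, so it is complete. It is replaced by the end of the following sweep. ∎

By claim 1, a label $\ell$ determines the number $n(\ell)\in\{1,\dots,N\}$ of descendants of its holder, counting the holder itself.

**Objections.** Fix a large box $Q\subset\mathbb R^d$ made of cells. Let $W_i$ consist of the states of agent $i$ in legal profiles and the blanks in all cells of $Q$. We now consider arbitrary profiles in $\prod_iW_i$. An agent holding $\ell$ *objects* to a neighbour $k$ in the following cases.

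| Type | Condition | Weight |
|---|---|---|
| cell | no legal profile containing $\ell$ has $k$ in its present cell | $N^{2N+1}$ |
| child | $k$ is a child according to $\ell$, and $(\ell,w_k)$ is not legal | $N^{2N+1-n(\ell)}$ |
| pointer | $\ell$ points to $k$, and $(\ell,w_k)$ is not legal | $N^{n(\ell)}$ |

Let $P(w)$ be the total weight of all objections. It is a sum of edge terms, and $0\le P\le2N^{2N+3}$.

**Lemma III.2.** *Making an objecting agent blank, in the same cell, lowers $P$ by at least 1. If $P(w)=0$ and the placement of $w$ is in $S$, then $w$ is legal.*

*Proof.* Let agent $i$ hold $\ell$ and raise an objection. Blanking $i$ removes this objection and creates no cell objection. Each neighbour $l$ raises at most one new objection, and only if $(\ell,w_l)$ was legal. It suffices to show that each new weight is at most $1/N$ times the removed one.

This is immediate for a removed cell objection. For a removed child objection, new pointer objections weigh at most $N^N$, and a new child objection by $l$ has $n(w_l)>n(\ell)$.

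For a removed pointer objection, $\ell$ does not point to $l$, because $(\ell,w_l)$ is legal. So $i$ is not a child according to $w_l$. The new objection is then a pointer objection, $l$ is a child according to $\ell$, and $n(w_l)<n(\ell)$.

Now let $P(w)=0$, with placement in $S$. If all agents are blank, $w$ starts a run. Otherwise, follow the pointers from any labelled agent. Each pair met is legal, so either it is a token pair or $n$ increases. We therefore reach the token pair of some legal profile $w'$. Since there are no child objections, $w$ agrees with $w'$ on that edge and on all agents labelled in $w'$.

The labelled agents of $w$ thus split into disjoint classes, each being the labelled set of a legal profile. A class from the survey contains agent 1, and any other class has at least $N-1\ge2$ members. Two disjoint classes would have to be $\{1\}$ and $\mathcal V\setminus\{1\}$. This is impossible, since the first forces agent $N$ to be blank.

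So there is one class, and $w,w'$ can differ only in the cells of blank agents off the token edge. If $w'$ belongs to a survey, then $w$ occurs at the same time in the run of its own placement. Otherwise, such a blank agent exists only during a re-attachment. Its neighbours raise no cell objection, so its cell is correct by Lemma III.1(4). ∎

**Rules.** A rule of agent $i$ has a source state, a target state, a set of allowed states for each neighbour, and one distinguished neighbour. We use two kinds.

- For each label $\ell$ of $i$ and each $k\sim i$, a *reset rule* makes $i$ blank. Its distinguished neighbour is $k$, whose allowed states are those to which $\ell$ objects. The other neighbours are unrestricted.
- For each non-terminal token pair, a *step rule* performs the next step. Its distinguished neighbour is the other endpoint. The allowed states of a neighbour are those it has in legal profiles with this token pair.

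Order the rules of each agent totally, with resets ranked above steps. A rule is *triggered* if its agent is in the source state and the distinguished neighbour is in an allowed state. It is *enabled* if, in addition, all neighbours are in allowed states and no higher rule of that agent is triggered.

Each agent has at most one enabled rule. Every trigger involves a single neighbour, so there are sets $\Gamma_{e,k}$ such that
$$e\text{ is enabled}\iff w_i\text{ is the source of }e\text{ and }w_k\in\Gamma_{e,k}\text{ for all }k\sim i.\tag{2}$$
An *execution* applies enabled rules one at a time, starting from any profile.

**Proposition III.1.**

1. *At a legal profile, only the next step of its run is triggered. At every non-terminal profile with placement in $S$, some rule is enabled.*
2. *There is a function $U(w)=\sum_{\{i,k\}\in\mathcal E}U_{ik}(w_i,w_k)$ that every enabled rule lowers by at least 1.*
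3. *Up to its first legal profile, if any, an execution changes the placement by at most $L=N(2N^{2N+3}+1)$ in the 1-norm. Afterwards it follows a run.*

*Proof.* A legal profile has no objections. A triggered step rule exhibits a token pair within the profile. By Lemma III.1(2), this is the profile's own token pair unless both agents are blank. In that case they are agents 1 and $N$, and the profile starts a run. So only the next step is triggered, and it is enabled. If the placement is in $S$ and the profile is not legal, Lemma III.2 gives an objecting agent. Its highest triggered rule is an enabled reset. This proves claim 1.

Suppose that a step rule of agent $i$ is enabled. On each edge at $i$, it acts exactly as it does in some legal profile with its token pair. In particular,

> (II) the pairs on all edges at $i$ are legal both before and after the step.

Step rules therefore leave $P$ unchanged. Let $D_{ik}$ equal $-t$ on a token pair of time $t$, and $0$ on all other pairs. In a legal profile only the token edge contributes to $D=\sum D_{ik}$. Comparing edge by edge as above, every enabled step rule lowers $D$ by at least 1. By Lemma III.2, $U=(N^2t^*+1)P+D$ satisfies claim 2.

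An execution contains at most $2N^{2N+3}$ resets. Consider a stretch without resets, and a shift applied in it at an illegal profile $w$. Let $w'$ be the legal profile with the token pair of this shift. In $w'$, every agent off the token edge descends from one of its endpoints. Since $w\ne w'$, some agent $i$ has $w_i=w_i'$ and a child $k$ with $w_k\ne w_k'$.

The pair $(w_i,w_k)$ is not legal. By (II), agent $i$ has held $w'_i$ since the stretch began. By Lemma III.1(4), this label determines the shift. Hence at most $N$ distinct shift rules are applied at illegal profiles in one stretch, and they change the placement by at most $N$. Summing over the stretches and using claim 1 proves claim 3. ∎

The bound $L$ does not depend on $h$ or $S$. False initial information therefore causes a displacement of order $h$ only.

### B. From the protocol to a smooth cost

Regard $W_i$ as a directed multigraph whose edges are the rules.

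**Lemma III.3.** *The graph $W_i$ embeds in $\mathbb R^d$ with every state inside its cell and with $*$ at the origin. A shift edge stays in its two cells and crosses their common facet once. Every other edge stays inside one cell.*

*Proof.* For $d\ge3$, use general position. Let $d=2$, and disregard parallel edges, which can be drawn side by side.

Every label other than $*$ determines the preceding state of its holder. These labels therefore span a forest. In each run, agent $i$ is blank at some time during the journey. The labels it holds after the last such time, excluding $*$, form a path. This path is a component of the forest, and different runs give different components. Joining their ends to $*$ thus leaves a forest.

The graph in each cell is consequently a forest plus one blank vertex, and is planar. Shift edges join the blanks of adjacent cells. Draw them along the grid, and draw each cell's graph in a sector at its blank. Finally, deform the interior of cell $0$ to bring $*$ to the origin. ∎

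We identify states with their points in $\mathbb R^d$, and omit the index $i$ on the following objects. Take the edges smooth, perpendicular to facets near the crossings, and straight near the vertices, with distinct directions there.

Thicken the graph slightly to a compact set $Z$ with smooth boundary. It consists of thin round *tubes* around the edges and *junctions* that are strictly star-shaped about the vertices. Put $\varrho=\operatorname{dist}(\cdot,Z)/\rho$, with $\rho>0$ very small. Tubes and junctions are understood to include their collars $\varrho\le5$.

On the tube of a rule $e$, choose a smooth function $s_e$ of the arc length of the nearest point of the edge. It equals 0 near the source end and 1 near the target end, and has positive derivative where $0<s_e<1$. Arrange that $s_e\le\frac14$ and $s_e\ge\frac34$ occur only along the straight end pieces. Note that $\nabla s_e\perp\nabla\varrho$ outside $Z$.

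On $\{\varrho\le2\}$, define weights $\lambda_z$ for states $z$, and bumps $b_e$ for rules $e$. On the junction of $z$, set $\lambda_z=1$. On the tube of a rule $e$ from $z$ to $z'$, set
$$\lambda_z=1-s_e,\qquad\lambda_{z'}=s_e,\qquad b_e=s_e(1-s_e).$$
All other values are zero. Cut these functions off smoothly between $\varrho=2$ and $\varrho=3$, and put $b=\sum_eb_e$. An agent is *at* $z$ if $\varrho<2$ and $\lambda_z>\frac78$. Let $\hat J_z=\{\varrho\le1,\ \lambda_z\ge\frac34\}$.

The next two lemmas attract an agent to $Z$ and guide it through a junction.

**Lemma III.4.** *There is a smooth function $g:\mathbb R^d\to\mathbb R$ such that:*

1. *on $\{\varrho\le2\}$, it is a non-decreasing function of $\varrho$;*
2. *it has no second-order point in $Q\cap\{\varrho\ge1\}$;*
3. *for some $\delta_0>0$, its $\delta_0$-trajectories never leave $\{\varrho<2\}$, and stay within $3h$ of their starting point, in the maximum norm, until they enter that set.*

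**Lemma III.5.** *Let $e$ be a rule with source $z$. There are a continuous vector field $X_e$ and a smooth function $\gamma_e$ with $X_e\gamma_e<0$ and $X_eg\le0$ on $\hat J_z$. Within $\hat J_z$, moreover, $X_es_e\ge0$ on the tube of $e$, and $X_e\lambda_z\ge0$ on all other tubes.*

*Proofs.* See Appendices B and C. ∎

**The main term.** Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For a rule $e$ of agent $i$, the quantity
$$\nu_e=\sum_{k\sim i}\Big[1-\zeta(\varrho(r_k))\sum_{z\in\Gamma_{e,k}}\lambda_z(r_k)\Big]\ge0$$
measures how far the neighbours are from enabling $e$. Define the pairwise function
$$\begin{aligned}F(r)={}&\sum_{\{i,k\}\in\mathcal E}\ \sum_{z,z'}U_{ik}(z,z')\lambda_z(r_i)\lambda_{z'}(r_k)\\&+\sum_i\sum_e b_e(r_i)\big(\tfrac14+H\nu_e\big)+4H\sum_{\{i,k\}\in\mathcal E}b(r_i)b(r_k).\end{aligned}$$
The first sum interpolates $U$. The second blocks rules that are not enabled, and the third stops neighbours from acting together.

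Let $r_i$ lie in the tube of $e$ with $\varrho\le2$. Then $F$ depends on $r_i$ only through $s=s_e$ and $\varrho$. With $B=\sum_{k\sim i}b(r_k)$,
$$\partial_sF=\Delta+(1-2s)\big(\tfrac14+H\nu_e+4HB\big)+R.\tag{3}$$
The term $\Delta$ comes from the first sum, and $|\Delta|\le M$ for some $M$ independent of $H$. The term $R$ comes from the functions $\nu$ of the neighbours, and $|R|\le HB$. None of $\Delta,\nu_e,B,R$ depends on $s$.

If $\nu_e+B$ is small, every neighbour $k$ has $\varrho<2$ and almost all its weight on one state in $\Gamma_{e,k}$. By (2) and Proposition III.1(2), we can therefore choose $a_0>0$ such that $\nu_e+B\le a_0$ implies two things: every neighbour is at such a state, and $\Delta\le-\frac12$. Set $H=2(M+1)/a_0$.

From (3), $\partial_sF\ge\Delta+\frac H2(\nu_e+B)$ for $s\le\frac14$, and $\partial_sF\le\Delta-\frac H2(\nu_e+B)$ for $s\ge\frac34$. We obtain:

- **(F1)** $\partial_s^2F\le-\frac12$.
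- **(F2)** If $s\ge\frac34$, then $\partial_sF\le-\frac12$.
- **(F3)** If $s\le\frac14$, then $\partial_sF\ge1$, unless every neighbour $k$ is at a state in $\Gamma_{e,k}$.

For $0<a<\frac18$ and a profile $w$, define the open set
$$J_w=\{r:\ \varrho(r_i)<1\text{ and }\lambda_{w_i}(r_i)>1-a\text{ for all }i\}.$$
If $e$ is enabled at $w$, then on $J_w$ we have $\nu_e+B=O(a)$ and $\Delta\le-1+O(a)$. Fixing $a$ small enough gives:

- **(F4)** If $r\in J_w$ and $e$ is enabled at $w$, then $\partial_sF<0$.

**The full cost.** The function $F$ gives no direction inside the junctions, so we add a small guiding term. Choose smooth cutoffs $\chi_z$, equal to 1 on $\hat J_z$, with disjoint compact supports. For a rule $e$, let $z(e)$ be its source, $k(e)$ its distinguished neighbour, and $\Sigma_e$ the allowed states of that neighbour. Put
$$\Theta(r)=\sum_i\Big[\chi_*(r_i)\|r_i\|^2+\sum_e\omega_e\,\chi_{z(e)}(r_i)\,\gamma_e(r_i)\sum_{z\in\Sigma_e}\chi_z(r_{k(e)})\Big].$$
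On $J_w$ the cutoffs are constant, and the rules that contribute are exactly the triggered ones. An enabled rule is the highest triggered rule of its agent. Let the weights $\omega_e>0$ be large and grow quickly with rank. Then, with $X_e$ acting on the agent of $e$,
$$X_e\Theta<0\ \text{ on }J_w\quad\text{whenever }e\text{ is enabled at }w.\tag{4}$$

Our cost is
$$\Phi(r)=A\sum_ig_i(r_i)+F(r)+\mu\,\Theta(r),\tag{5}$$
with $A$ large and $\mu>0$ small. It is pairwise, since single-agent terms can be absorbed into edge terms. The derivatives of $F$ and $\Theta$ are bounded.

**Lemma III.6.** *For large $A$ and small $\mu$, every second-order point of (5) in $Q^N$ lies in $J_w$ for a profile $w$ with no enabled rule. If $w$ is terminal, the only critical point in $J_w$ is $0$, and it is a nondegenerate minimum.*

*Proof.* By Lemma III.4(2) and compactness, for large $A$ a second-order point has $\varrho(r_i)<1$ for all $i$. Suppose that some $r_i$ lies in a tube with $a\le s\le1-a$. Move it along the tube at constant $\varrho$, using $s$ as parameter. By (F1), the second derivative of $\Phi$ along this curve is at most $-\frac12+O(\mu)<0$. This is impossible at a second-order point. Hence $r\in J_w$ for some $w$.

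Suppose that a rule $e$ of agent $i$ is enabled at $w$. We claim that $X_eF\le0$. In the junction, $\nabla_iF=0$. In the tube of $e$, use (F4) and $X_es_e\ge0$. In any other outgoing tube the rule is not enabled, so $\partial_sF>0$ by (F3), while $X_es\le0$. In an incoming tube, $\partial_sF<0$ by (F2), while $X_es\ge0$. With (4) and $X_eg_i\le0$, we get $X_e\Phi<0$. So $r$ is not critical.

At the terminal profile no rule is triggered. Apply the same argument to the radial field $X=-r_i$, which does not increase $g_i$ by star-shapedness. It gives $X\Phi\le-2\mu\|r_i\|^2$. Near the origin, $\Phi$ is a constant plus $\mu\|r\|^2$. ∎

**Lemma III.7.** *Let $A$ be large and $\mu,\delta$ small. Every $\delta$-trajectory of (5) on a compact time interval, starting in $Q^N$, has an associated execution $w(t)$, with placement $c(t)$, such that:*

1. *$w_i(t)=z$ whenever agent $i$ is at $z$;*
2. *$\|r(t)-hc(t)\|_\infty\le8h$.*

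*Proof.* After rescaling time by $A$, each $r_i$ is a $\delta_0$-trajectory of $g_i$, so Lemma III.4(3) applies. In a tube with $\varrho<2$, the orthogonality of $\nabla s$ and $\nabla\varrho$ gives
$$\dot s=-\|\nabla s\|^2\,\partial_sF+O(\mu+\delta).$$
The norm $\|\nabla s\|$ is bounded below for $\frac18\le s\le\frac78$. By (F2), $\dot s>0$ for $\frac34\le s\le\frac78$. Thus an agent can travel from one state to another only by crossing a tube forwards.

In each crossing of a tube $e$, choose an instant with $\frac18\le s\le\frac14$ and $\dot s\ge0$. By (F3), every neighbour $k$ is then at a state in $\Gamma_{e,k}$. The crossing agent is at no state, so neighbours never share a chosen instant. There are finitely many such instants, because speeds are bounded.

Let $w_i(0)$ be the first state at which agent $i$ is found. If there is none, use the blank in its initial cell. At each chosen instant, apply the rule of the tube being crossed. Claim 1 holds by construction. Together with (2), it shows that every rule applied is enabled.

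Before reaching its first state, an agent stays within $3h$ of its starting point and then within a single tube. Afterwards it stays in the junction of $w_i(t)$ or in an adjacent tube. Every tube lies in at most two adjacent cells, which gives claim 2. ∎

### C. Asymptotic and transient behaviour

*Proof that (c) implies (a).* We may assume $r^*=0\in C$. Choose a compact connected set $C'\subset\Omega$ containing a neighbourhood of $C$. Let $S$ consist of the placements whose product of cells meets $C'$. This set is connected under unit steps, because $C'$ is connected and the cubes containing any one point are linked by unit steps.

Since $L$ depends only on $N$, we can choose $h$ so small that, in the maximum norm:

- the closed $8h$-neighbourhood of $hS$ lies in $\Omega$;
- every placement $c$ with $hc$ within $(L+8)h$ of $C$ belongs to $S$.

Choose $Q$ so that $Q^N$ contains that neighbourhood, and construct (5).

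Consider a $\delta$-trajectory starting in $C$. By Lemma III.7 and Proposition III.1(3), all placements of its execution lie in $S$. The trajectory therefore stays within $8h$ of $hS$. The closure $K$ of the set of points reached by such trajectories is thus a compact subset of $\Omega$.

By Lemma III.6, a second-order point in $K$ lies in some $J_w$ with no rule enabled at $w$. Since $J_w$ is open, a trajectory from $C$ visits it. By Lemma III.7(1), $w$ occurs in the associated execution, so its placement is in $S$. Proposition III.1(1) shows that $w$ is terminal. Hence the only second-order point in $K$ is the nondegenerate minimum $0$.

It remains to make the saddles nondegenerate. By Sard's theorem, an arbitrarily small linear term makes all critical points nondegenerate. A small translation of the argument then returns the minimum to $0$. Both changes preserve the pairwise form and are $C^2$-small near $K$. By compactness they create no other second-order point in $K$. The $\delta/2$-trajectories of the new cost from $C$ are $\delta$-trajectories of the old one, so they stay in $K$. ∎

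The routes were arbitrary, and this freedom can be used to shape the transient.

**Corollary III.1 (Transient behaviour).** *Let $d\kappa(G)\ge3$, and let $(\Omega,C,r^*)$ be a task. Suppose that $r^*$ minimises a continuous function $\Psi:\Omega\to\mathbb R$ with compact connected sublevel sets. For every $\eta>0$, the task is solved by a pairwise cost whose $\delta$-trajectories from $C$ satisfy*
$$\Psi(r(t))\le\Psi(r(t'))+\eta\qquad\text{for all }t\ge t'.$$

*Proof.* Choose levels $m_0>m_1>\dots>m_p=\min\Psi$, with $m_0>\max_C\Psi$ and gaps at most $\eta/2$. Take $C'=\{\Psi\le m_0\}$. Let $S_j$ be the set of placements whose cube meets $\{\Psi\le m_j\}$. These sets are nested, are connected, and contain $0$.

Let $j(c)$ be the largest $j$ with $c\in S_j$. From $c$, head towards $0$ within $S_{j(c)}$ until the index increases, and repeat. Along such a route the index never decreases. So $\Psi(hc)$ never rises by more than $\eta/2+o(1)$ as $h\to0$.

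An execution moves by at most $Lh$ before it follows a route, and the trajectory stays within $8h$ of it. Uniform continuity of $\Psi$ near $C'$ gives the claim for small $h$. ∎

### D. The topological obstruction

*Proof that (b) implies (c).* Suppose $d\kappa(G)\le2$. Then $G$ is disconnected, or $d=2$ and $G$ has a cut vertex. We can write $\mathcal V$ as a disjoint union $\mathcal A\cup\{j\}\cup\mathcal B$, with $\mathcal A,\mathcal B$ non-empty and no edge between them. If $d\ge3$, we can also require that $j$ has no neighbour in $\mathcal B$.

The mixed derivatives of a distributed cost between non-neighbours vanish. Hence
$$\Phi(r)=f_1(r_{\mathcal A},r_j)+f_2(r_j,r_{\mathcal B}),\tag{6}$$
where $f_2$ can be taken independent of $r_j$ if $d\ge3$.

Let $\alpha$ and $\beta$ be one coordinate of an agent in $\mathcal A$ and in $\mathcal B$, respectively. Let $y_1,y_2$ be the first two coordinates of agent $j$. We list points as $(\alpha,\beta,y_1,y_2)$, with all other coordinates zero. Consider the polygonal path
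$$\begin{aligned}&(5,5,-10,0)\to(0,0,-10,0)\to(0,0,20,0)\to(10,10,20,0)\\&\quad\to(10,10,20,-10)\to(10,10,0,-10)\to(10,10,0,10)=r^*.\end{aligned}$$
Let $\Omega_1,\dots,\Omega_6$ be the open 1-neighbourhoods of its segments in the maximum norm. Put
$$\Omega_0=\{7<\alpha+\beta<13,\ y_1<12\},\qquad\Omega=\Omega_0\cup\dots\cup\Omega_6.$$
Two of these seven sets meet exactly when they are consecutive. Let $C\subset\Omega_0$ be the union of the closed cubes of half-side 1 centred at $(0,10,0,0)$ and $(10,0,0,0)$.

Assume that a distributed cost solves this task, and take a gradient trajectory from $r(0)\in C$ that converges to $r^*$. It contains an arc in $\Omega_2$ from $y_1<-9$ to $y_1>19$, along which $|y_2|<1$. It also contains an arc in $\Omega_6$ from $y_2<-9$ to $y_2>9$, along which $|y_1|<1$.

The projections of these arcs to the $(y_1,y_2)$-plane must cross. So the trajectory has points $r'\in\Omega_2$ and $r''\in\Omega_6$ with the same $(y_1,y_2)\in(-1,1)^2$. Exchange their $\mathcal B$-components. The two resulting points lie in $C$, and by (6) the sum of the two costs is unchanged. Therefore
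$$2\min_C\Phi\le\Phi(r')+\Phi(r'').$$

Before reaching $r'$, the trajectory crosses the slab $2\le\alpha+\beta\le8$. There are finitely many critical points in $K$, so some thinner closed slab contains none of them. Crossing it lowers $\Phi$ by at least some $\sigma>0$ that is independent of the trajectory. It follows that
$$2\min_C\Phi\le2\Phi(r(0))-\sigma.$$
Initial points that converge to $r^*$ are dense in $C$. Letting them approach a minimiser of $\Phi$ on $C$ gives a contradiction. This completes the proof of Theorem III.1. ∎

## IV. Examples

**Obstacles and visibility.** Consider $N\ge3$ discs among closed planar obstacles of any shape. Require that no disc touches an obstacle or another disc. Require also that neighbours are closer than a given range, and that the segment joining them misses the obstacles. These conditions define an open set. Let $\Omega$ be the component containing the desired configuration $r^*$, for instance a global minimiser of the cost of [2] augmented with barrier terms.

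If $G$ is 2-connected, Theorem III.1 and Lemma II.1 apply to every compact $C\subset\Omega$. This covers the pentagon graph of [2], which is a five-cycle with two chords. Passages may be so narrow that the robots must take turns. Collisions between non-neighbours are avoided although no agent measures their distance. Configurations outside $\Omega$ cannot reach $r^*$ along any admissible path.

**Trees.** On a tree with at least three vertices, some planar task has no distributed cost that solves it, whereas every task in $\mathbb R^3$ has one. The planar obstruction also disappears if each agent controls one additional scalar that its neighbours can measure. Indeed, one can apply the theorem with $d=3$ to $\Omega\times\mathbb R^N$.

## V. Conclusions And Future Work

For at least three agents in dimension at least two, distributed costs solve every task, in the sense of Definition II.1, exactly when $d\kappa(G)\ge3$. Under this condition, the spurious minima caused by obstacles and visibility constraints can be avoided on any compact set of initial configurations from which the target is reachable.

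The construction is not a practical design method. It needs the whole task in advance, it uses a number of labels exponential in $N$, and its margin $\delta$ may be extremely small. It would be useful to find classes of tasks that admit simple costs with good margins. We also leave open the case $d=1$, and whether non-gradient feedback can overcome a planar cut vertex.

## Appendix

### A. Proof of Lemma II.1

Choose $\delta_1$ so that the closed $2\delta_1$-neighbourhood $K'$ of $K$ lies in $\Omega$, and so that $\nabla\Phi$ varies by at most $\delta$ between points of $K'$ at distance at most $\delta_1$. The error $\xi=u-r$ satisfies
$$\dot\xi=-\Lambda\xi-\epsilon\nabla\Phi(r).$$
For small $\epsilon$, it stays in the ball of radius $\delta_1$ as long as $r\in K'$. Meanwhile $t\mapsto u(t/\epsilon)$ is a $\delta$-trajectory, so $u\in K$. By continuation, both statements hold for all time.

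Next,
$$\frac{d}{dt}\Big(\epsilon\Phi(r)+\tfrac12\xi^T\Lambda\xi\Big)=-\|\Lambda\xi\|^2.$$
By LaSalle's principle, the solution converges to $(\bar r,\bar r)$ for one of the finitely many critical points $\bar r\in K$.

If $\bar r\ne r^*$, the symmetric matrix $\lambda^2\Lambda^{-1}+\lambda I+\epsilon\nabla^2\Phi(\bar r)$ has a negative eigenvalue at $\lambda=0$ and is positive definite for large $\lambda$. It is therefore singular for some $\lambda>0$, which is then an eigenvalue of the linearised closed loop. By the centre-stable manifold theorem [18], the initial conditions that converge to such an equilibrium have measure zero. ∎

### B. Proof of Lemma III.4

A *slab* is the closed $\tau$-neighbourhood of a hyperplane $y_m=h(n+\frac12)$, $n\in\mathbb Z$. Choose $\tau<h/4$ so small that the slabs meet $\{\varrho\le5\}$ only in straight perpendicular tubes.

Let $\theta,\beta:\mathbb R\to[0,1]$ be smooth. Let $\theta$ vanish on $(-\infty,0]$, equal 1 on $[5,\infty)$, and have positive derivative in between. Let $\beta$ vanish on $(-\infty,2]$ and equal 1 on $[3,\infty)$. Start from
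$$g(y)=\theta(\varrho)+\iota\,\beta(\varrho)\sum_{m=1}^d\sin^2(\pi y_m/h),$$
with $\iota>0$ small. Claim 1 holds.

On $1\le\varrho\le4.5$, the gradient of $g$ is non-zero and makes an angle below $\pi/4$ with $\nabla\varrho$. For small $\delta_0$, trajectories therefore decrease $\varrho$ on $1\le\varrho\le4$, and travel at most $6\rho\le h$ there.

In a slab normal to $y_m$, at points with $\varrho\ge3$, the function $g$ depends on $y_m$ only through $\iota\sin^2(\pi y_m/h)$. So $\partial_m^2g<0$ there, and $-\nabla g$ points strictly out of the slab on its boundary. While $\varrho\ge3$, a trajectory cannot enter a slab, and each coordinate changes by at most $2h$. This proves claim 3.

These properties survive $C^2$-small perturbations supported in $\{\varrho>4\}$. They also survive arbitrary smooth changes with compact support in the open set $O$ obtained by removing the slabs from $\{\varrho>4\}$. By a perturbation of the first kind, make the critical points in $Q\cap\{\varrho\ge1\}$ nondegenerate. The finitely many minima among them lie in $O$ and have $\varrho>4.5$. We remove them one at a time.

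From such a minimum $y^0$, follow the straight segment towards the blank of its cell until $\varrho$ first equals $4.25$. This segment lies in $O$. At its end $g<g(y^0)$, provided $\iota$ and the perturbation are small. Surround the segment by a thin closed cylinder in $O$, extended slightly beyond $y^0$. Let $x$ be the axial coordinate, increasing towards the blank, and $y^\perp$ the transverse coordinate.

Choose $\psi=\psi_0(x)+M_1\|y^\perp\|^2$, with $\psi_0'<0$ and $M_1$ large, such that $\psi>g$ on the boundary of the cylinder and $\psi(y^0)<g(y^0)$. This is possible because $g<g(y^0)$ on the far end of the cylinder. The function $\psi$ has no critical points. After adding a small constant to it, we have $\nabla g\ne0$ on $\{g=\psi\}$.

Let $\sigma$ be smooth, with $\sigma(x)=0$ for $x\le-1$, $\sigma(x)=x$ for $x\ge1$, and $\sigma''>0$ in between. In the cylinder, replace $g$ by the smoothed minimum
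$$\tilde g=g-\varepsilon\,\sigma\big((g-\psi)/\varepsilon\big).$$
For small $\varepsilon$, it equals $g$ near the boundary and $\psi$ near $y^0$. Where $|g-\psi|\le\varepsilon$,
$$\begin{aligned}\nabla\tilde g&=(1-\sigma')\nabla g+\sigma'\nabla\psi,\\ \nabla^2\tilde g&=(1-\sigma')\nabla^2g+\sigma'\nabla^2\psi-\varepsilon^{-1}\sigma''\,(\nabla g-\nabla\psi)(\nabla g-\nabla\psi)^T.\end{aligned}$$
At a critical point in this zone, $\nabla g$ and $\nabla\psi$ point in opposite directions, and their norms are bounded above and below. So $\sigma'$ stays in a compact subset of $(0,1)$, and $\sigma''$ is bounded below. For small $\varepsilon$ the Hessian has a negative eigenvalue.

Thus $y^0$ has been removed without creating a second-order point or raising any value of $g$. Perturb again to make the new critical points nondegenerate, and repeat. After finitely many repetitions, claim 2 holds. ∎

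### C. Proof of Lemma III.5

Place $z$ at the origin. Let $v$ be the unit direction in which $e$ leaves it, and write $y^\perp=y-(v^Ty)v$. By strict star-shapedness, for small $\rho$ the radial field $-y$ does not increase $g$ on $\hat J_z$. It does not decrease $\lambda_z$ in any tube.

Choose a continuous function $\varphi\ge0$ on $\hat J_z$ that vanishes on the other tubes, and is supported in the union of the tube of $e$ and the interior of $Z$. Require $\varphi>v^Ty$ on the edge $e$, including the origin, and wherever $s_e>0$. Put
$$X_e=-y+\varphi v,\qquad\gamma_e=M_2\|y^\perp\|^2-v^Ty.$$
On the support of $\varphi$ we have $v^T\nabla g=0$, so $X_eg\le0$. The inequalities on the tubes follow from the choice of $\varphi$. Finally,
$$X_e\gamma_e=-2M_2\|y^\perp\|^2-(\varphi-v^Ty).$$
The expression $\varphi-v^Ty$ is positive on $\hat J_z\cap\{y^\perp=0\}$. By compactness, $X_e\gamma_e<0$ on all of $\hat J_z$ when $M_2$ is large. ∎
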